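# Understanding infinitely deep graph convolutions via semidefinite programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual graph convolutions with symmetric weights dissipate an energy. When they are linear, their features collapse at large depth onto the lowest or the highest graph frequency. We determine what happens with a saturating activation such as tanh. The rescaled features always converge, and for almost every input the limit is a stable critical point of the energy on a cube. We then find exactly how good these limits can be for node labelling with an arbitrary class-compatibility matrix, homophilic or heterophilic. The best approximation ratio that can be guaranteed on all graphs and for almost all inputs *equals the integrality ratio of the basic semidefinite relaxation*. One shared layer, whose width does not depend on the graph, comes arbitrarily close to this ratio. Conversely, no network with generic symmetric weights exceeds it, at any width, and this bound needs no complexity assumption. For two fully heterophilic classes the answer is the Goemans–Williamson constant 0.878…. With a slightly damped residual connection, quadratically many layers suffice.

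## 1 Introduction

Graph convolutions are often said to have two weaknesses. Their features become uninformative as depth grows (Oono & Suzuki, 2020; Cai & Wang, 2020), and they are poorly suited to *heterophilic* graphs, where neighbours tend to have different labels (Zhu et al., 2021).

Di Giovanni et al. (2023) examined both claims through a parametric energy, which decreases along any residual graph convolution with symmetric weights. For linear layers they found two asymptotic regimes. The features are either low-frequency dominant (LFD, *over-smoothing*) or high-frequency dominant (HFD, *over-sharpening*). Convolutions can therefore push neighbours apart, but in both regimes the limit is an extreme eigenvector of the Laplacian. For non-linear layers they proved dissipation of the energy and left the limit undetermined. They also raised the questions of whether convolutions must be augmented to handle heterophily, and of what other energies could offer. This leaves two problems.

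- **Q.1** What does a non-linear, energy-dissipating graph convolution converge to?
- **Q.2** How good a node labelling can that limit provide, for an arbitrary pattern of homophily and heterophily?

**Contributions and outline.** We answer both for saturating activations.

- In Section 4 we prove that the rescaled features converge for every input, and that the limit is stable for almost every input (Theorem 4.2). The main tool bounds the total time spent near saddles (Theorem 4.3).
- In Section 5 we construct, for every labelling task, one layer of constant width whose limit attains the ratio of the basic semidefinite program (SDP), up to any fixed error, on every graph (Theorem 5.1). Theorem 5.2 gives a version with polynomial depth.
- In Section 6 we prove the matching converse. A single finite graph defeats generic networks of every width (Theorem 6.1). Together, the two results identify the power of the architecture exactly (Corollary 6.3).

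## 2 Graph convolutions and labelling tasks

### 2.1 The model

**Notation.** Graphs $\mathsf G=(\mathsf V,\mathsf E)$ are simple and undirected, with $n$ nodes, none isolated. We write $\mathbb E_{ij}$ for the average over ordered pairs of adjacent nodes. Its marginal $\mathbb E_i$ gives node $i$ the weight $w_i=\deg(i)/2|\mathsf E|$. The matrix $P$ averages over neighbours. Features form a matrix $F\in\mathbb R^{n\times d}$ with rows $f_i$.

We study the residual convolution
$$F(t+1)=F(t)+\tau V(t),\qquad V(t)=\sigma\big(-F(t)\Omega+PF(t)W\big).\tag{1}$$
This is the non-linear model of Di Giovanni et al. (2023), with mean aggregation and no source term.

**Assumption.** The matrices $\Omega,W\in\mathbb R^{d\times d}$ are symmetric, and $\tau(\|\Omega\|+\|W\|)\le 1/2$. The activation is $C^1$ and satisfies
$$\sigma(0)=0,\qquad 0<\sigma'\le1,\qquad \sigma(\pm\infty)=\pm1,\qquad \kappa:=\int_{\mathbb R}(1-|\sigma|)<\infty .$$
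The main example is tanh.

**The energy.** We use the inner product $\langle F,F'\rangle=\frac1d\mathbb E_i\,f_i\cdot f_i'$ and its norm $\|\cdot\|$. Set
$$MF=PFW-F\Omega,\qquad q(F)=\langle F,MF\rangle .$$
The operator $M$ is self-adjoint and $\tau\|M\|\le1/2$. Up to a positive factor and a rescaling of rows by $\sqrt{\deg(i)}$, the function $-q$ is the energy of Di Giovanni et al.

### 2.2 Tasks and their semidefinite relaxation

A **task** with $K$ classes consists of a non-zero symmetric *compatibility matrix* $H\in[0,1]^{K\times K}$ and a finite set $\mathcal H\subset[0,1]^K$ of *evidence vectors*. An **instance** is a graph in which every node carries some $h_i\in\mathcal H$. A labelling assigns each node a probability vector $y_i\in\Delta_K$, and
$$\mathrm{score}(y)=\mathbb E_i\,h_i\cdot y_i+\mathbb E_{ij}\,y_i^\top Hy_j .$$
The maximum $\mathrm{opt}(\mathsf G)$ is attained at a deterministic labelling. The choice $H=I$ models homophily. The choice $H=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ with $\mathcal H=\{0\}$ is Max-Cut.

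The **basic SDP** assigns to each node a matrix $x_i$ with $K$ rows $x_{ia}$, lying in a common Euclidean space. It imposes three constraints:

- the rows of each $x_i$ are orthogonal;
- they sum to a unit vector $x_0$ that does not depend on $i$;
- $x_ix_j^\top$ is entrywise non-negative on every edge.

Its value $\mathrm{sdp}(\mathsf G)\ge\mathrm{opt}(\mathsf G)$ is the maximum of
$$\mathrm{val}(x)=\mathbb E_i\langle \mathrm{diag}\,h_i,x_ix_i^\top\rangle+\mathbb E_{ij}\langle H,x_ix_j^\top\rangle ,$$
where the brackets are Frobenius products. The **integrality ratio** of the task is
$$\alpha=\inf_{\mathsf G}\ \mathrm{opt}(\mathsf G)/\mathrm{sdp}(\mathsf G).$$

**Encoders and decoders.** An encoder is a map $\mathcal H\to\mathbb R^d$ and a decoder is a map $[-1,1]^d\to\Delta_K$. Both act node by node. We write $\mathcal C(\mathsf G)$ for the cube of inputs $F(0)$ whose entries are within $1$ of the encoded instance. Some perturbation of the input is necessary, since otherwise all nodes stay identical when $\mathcal H=\{0\}$.

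## 3 Depth and optimization: overview on related work

**Limits of many layers.** Exact asymptotics are known for linear layers (Di Giovanni et al., 2023; Chen et al., 2025). For non-linear layers, collapse has been proved for small weights (Oono & Suzuki, 2020) and for non-negative weights (Zhang et al., 2025).

Our monotone quantity is of the type introduced by Hopfield (1984), and our convergence proof adapts the entropy argument of Losert & Akin (1983). Almost sure avoidance of saddles is known for related algorithms (Lee et al., 2019; Panageas et al., 2019). Those results give no time bound, and escape can take exponential time in general (Du et al., 2017). We obtain a time bound from an invariant cone, in the spirit of Wojtkowski (1985).

**Graph networks and SDPs.** Raghavendra (2008) showed that the basic SDP gives the best polynomial-time ratio for constraint satisfaction, assuming the Unique Games Conjecture. Networks of constant depth face further barriers (Gamarnik, 2023). Qian & Morris (2026) study which graph networks can represent solutions of linear SDPs.

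The work closest to Section 5 is OptGNN (Yau et al., 2024), which solves the basic SDP for constraints of any arity. Its layers evaluate the gradient of a penalized Lagrangian. On an instance of size $\Phi$, its guarantee uses width $\Phi$ and depth $O(\varepsilon^{-4}\Phi^4)$. We treat only pairwise tasks, but with a plain convolution of constant width and with a matching converse.

**The general strategy.** We let a node hold a distribution over low-rank SDP vectors, as in relaxation labelling (Hummel & Zucker, 1983). Stable low-rank solutions are nearly optimal, an idea due to Burer & Monteiro (2003) and, at constant rank, to Mei et al. (2017). Our rounding follows Raghavendra & Steurer (2009).

For the converse we plant a labelling in a blow-up of a hard instance. Yoshida (2011) used such blow-ups to match constant-time algorithms with *linear* programming. The new observation is that semidefiniteness makes the blow-up preserve *stability*.

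## 4 The limit of many non-linear layers

In (1) the features may grow linearly with depth. The natural variable is therefore the increment $V(t)$, which lies in the cube $[-1,1]^{n\times d}$.

**Definition 4.1.** The *defect* of a point $V$ of the cube at an entry $s=(i,r)$ is $|(MV)_s|-V_s(MV)_s\ge0$. Its average over the entries, with weights $w_i/d$, is $\mathrm{def}(V)$. We call $V$ **$\eta$-stable** if $\mathrm{def}(V)\le\eta$ and
$$q(\xi)\le\eta\|\xi\|^2\quad\text{for all }\xi\text{ supported on }\{s:|V_s|<1-\eta\}.$$
We call $V$ **stable** if it is $0$-stable.

For $\eta=0$ these are first- and second-order conditions for minimizing the energy $-q$ on the cube.

**Theorem 4.2.** *On every graph and for every $F(0)$, the sequences $V(t)$ and $F(t)/(\tau t)$ converge to the same limit $V_\infty$, and $\mathrm{def}(V_\infty)=0$. For almost every $F(0)$, the limit is stable.*

This answers Q.1. Linear layers minimize the energy on a sphere, which selects an extreme eigenvector. Saturation replaces the sphere by a cube, which can carry many stable states.

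For the quantitative statement we allow damping $\gamma\in[0,1/4]$:
$$F(t+1)=(1-\gamma)F(t)+\tau V(t),\qquad V(t)=\sigma(MF(t)).\tag{2}$$
Let $D_t$ be entrywise multiplication by $\sigma'(MF(t))$. The *instability* at layer $t$ is
$$\nu_t=\max\{0,\lambda_{\max}(D_t^{1/2}MD_t^{1/2})\}.$$

**Theorem 4.3.** *Let $F(0)$ be uniform in a translate of $[-1,1]^{n\times d}$, and let $T\ge2$. With probability at least $1-T^{-n}$, the solution of (2) satisfies*
$$\sum_{t<T}\nu_t\le Cn\big(\gamma T+\log(nT)\big),$$
*where $C$ depends only on $d$ and $\tau$.*

**Why saddles cannot hold the dynamics.** For $\gamma=0$, the energy also decreases along the *difference* of any two solutions. As a result, a surface of inputs tangent to the unstable directions never folds, and each unstable layer multiplies its volume. The features grow only linearly, so there is little room for this to happen.

## 5 Graph convolutions attain the semidefinite ratio

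**Theorem 5.1.** *Fix a task and $0<\varepsilon<\alpha$. There are a width $d$, a step $\tau$, an encoder, decoders $\psi_1,\dots,\psi_R$ and a non-empty open set of symmetric weights $(\Omega,W)$ with the following property. For every instance $\mathsf G$ and almost every $F(0)\in\mathcal C(\mathsf G)$, the limit of (1) satisfies*
$$\frac1R\sum_{r=1}^R\mathrm{score}\big(\psi_r(V_\infty)\big)\ \ge\ (\alpha-\varepsilon)\,\mathrm{sdp}(\mathsf G)\ \ge\ (\alpha-\varepsilon)\,\mathrm{opt}(\mathsf G).\tag{3}$$

Nothing in the network depends on the graph or on its size. In particular, one of $R$ fixed output heads achieves the stated ratio.

**How the layer works.** A few self-exciting channels store the evidence $h_i$. The other channels are indexed by a grid of candidate SDP vectors. Inhibition through $\Omega$ keeps only a small part of the grid active, so each node holds a probability distribution. The matrix $W$ scores pairs of candidates on adjacent nodes. If the distributions are far from solving the SDP, then sliding them along the grid lowers the energy, to first or second order. Theorem 4.2 excludes this for almost every input.

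**Theorem 5.2.** *For the networks of Theorem 5.1 there is $c>0$, independent of the instance, with the following property. Run (2) with $\gamma=c/n$ from a uniform input in $\mathcal C(\mathsf G)$, and let $T\ge n^2/c^4$. With probability at least $1-T^{-n}$, inequality (3) holds with $V(t)$ in place of $V_\infty$ for all but $\varepsilon T$ of the layers $t<T$.*

For tasks without evidence, Raghavendra's theorem says that no polynomial-time method has a better worst-case ratio than $\alpha$, assuming the Unique Games Conjecture. In this sense, plain convolutions lose nothing on heterophilic graphs.

## 6 No graph convolution does better

**Theorem 6.1.** *Fix a task and $\varepsilon>0$. There is one instance $\tilde{\mathsf G}$ with the following property. Take any width, any encoder, any symmetric $W$, almost any symmetric $\Omega$, and any $\sigma,\tau$ satisfying the Assumption. Then every neighbourhood of the encoded input contains a non-empty open set of inputs for which*
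$$\mathrm{score}\big(\psi(V_\infty)\big)\le(\alpha+\varepsilon)\,\mathrm{opt}(\tilde{\mathsf G})\qquad\text{for every decoder }\psi .$$

The theorem rests on the following construction.

**Proposition 6.2.** *For every instance $\mathsf G$ and $\varepsilon>0$ there is an instance $\tilde{\mathsf G}$, obtained by replacing each node $i$ by a fibre $\Sigma_i$ of nodes with evidence $h_i$, such that:*

1. *All fibres have the same size. Each edge of $\mathsf G$ becomes a regular bipartite graph between fibres, always of the same degree.*
2. $\mathrm{opt}(\tilde{\mathsf G})\ge\mathrm{sdp}(\mathsf G)-\varepsilon$.
3. *There are linear isometries $T_i$ from $L^2(\Sigma_i)$, with the uniform probability measure, into a common Euclidean space, such that on every edge $ij$ the average of $f(u)f'(u')$ over the edges $uu'$ above $ij$ equals $\langle T_if,T_jf'\rangle$.*

Property 3 writes the Hessian of the energy on $\tilde{\mathsf G}$ as a sum of copies of the Hessian on $\mathsf G$. A strictly stable state of $\mathsf G$ therefore stays strictly stable when it is copied along the fibres. That state cannot see the good labelling hidden inside them.

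Call a ratio $\rho$ *attainable* if some choice of width, step, encoder and decoders, together with a set of symmetric weights of positive measure, gives an average score of at least $\rho\cdot\mathrm{opt}(\mathsf G)$ on every instance, for almost every input in $\mathcal C(\mathsf G)$. Theorems 5.1 and 6.1 answer Q.2.

**Corollary 6.3.** *For every task, the supremum of the attainable ratios is $\alpha$.*

**Examples.** For Max-Cut, $\alpha=0.878\ldots$ (Goemans & Williamson, 1995; Feige & Schechtman, 2002). On a connected bipartite graph, the network of Theorem 5.1 is then neither LFD nor HFD. Indeed, one channel of its limit is a non-zero constant, while a score above $1/2$ requires a non-constant limit.

For two homophilic classes with arbitrary evidence, $\alpha=1$. This follows by rounding all the marginals $|x_{i1}|^2$ at one uniformly random threshold. Infinitely deep convolutions thus solve this task to any accuracy.

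**Other energies.** The obstruction is not specific to quadratic energies. Non-degenerate local minima of every smooth pairwise energy lift from $\mathsf G$ to $\tilde{\mathsf G}$ (Appendix C.3).

## 7 Conclusions

**Summary.** With a saturating activation, the alternative between over-smoothing and over-sharpening gives way to stable states of the energy on a cube. The labelling guarantees that such states provide are exactly those of the basic SDP. The same fact drives both directions: stability is a semidefinite condition.

**Limitations and future work.** The weights in Theorem 5.1 are constructed, not learned, and the width is a very large constant. We report no experiments. Unbounded activations such as ReLU are not covered.

The converse concerns guarantees for almost every input. Its bad set is open but may have small measure, so it does not exclude better ratios that hold only with high probability. Our depth bound requires damping, and we do not know whether it holds for $\gamma=0$.

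## Overview of the appendix

- Appendix A treats the dynamics for arbitrary symmetric weights.
- Appendix B builds the network of Section 5 and analyses its stable states.
- Appendix C proves the converse.

## A Proofs of Section 4

Put $Z(t)=MF(t)$, so that $Z(t+1)=(1-\gamma)Z(t)+\tau MV(t)$. The symbol $\Delta$ denotes the increment from layer $t$ to layer $t+1$. Averages over entries use the weights $w_i/d$.

### A.1 A monotone quantity

Let $\mathcal R(V)\in[0,\kappa]$ be the average over entries of $\int_0^{V_s}\sigma^{-1}$. We have
$$\tau MV(t)=(1-\gamma)\Delta Z+\gamma Z(t+1),\qquad \Delta q=2\langle MV(t),\Delta V\rangle+q(\Delta V),$$
where $\Delta q$ is the increment of $q(V(t))$. Convexity gives $\Delta\mathcal R\le\langle Z(t+1),\Delta V\rangle$. Since $0<\sigma'\le1$, we also have $\|\Delta V\|^2\le\langle\Delta Z,\Delta V\rangle$. Using $\gamma\le1/4$ and $\tau\|M\|\le1/2$, we obtain
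$$\tau\,\Delta q-2\gamma\,\Delta\mathcal R\ \ge\ \langle\Delta Z,\Delta V\rangle\ \ge\ \|\Delta V\|^2.\tag{4}$$
In particular, $\sum_t\|\Delta V\|^2\le1+\kappa$.

### A.2 Convergence

Let $\gamma=0$. The update $\Phi(V)=\sigma(\sigma^{-1}(V)+\tau MV)$ extends continuously to the closed cube. Let $V^*$ be a limit point of $V(t)$, and put $G=MV^*$. By (4), $q(V(t))$ increases to $q^*=q(V^*)$, and $\Phi(V^*)=V^*$. Hence $G_s=0$ wherever $|V_s^*|<1$.

Define
$$b_s(t)=\int_{\sigma^{-1}(V_s^*)}^{Z_s(t)}\big(\sigma(z)-V_s^*\big)\,dz .$$
This is finite because $\kappa<\infty$. It is non-negative, and it is small exactly when $V_s(t)$ is close to $V_s^*$. Convexity in $Z_s$ gives
$$\Delta b_s\le\tau\,(V(t)-V^*)_s\,(MV(t))_s+\Delta V_s\,\Delta Z_s .$$

Let $I=\{s:G_sV^*_s>0\}$, and let $e(t)$ be the average of $\mathbf 1_I(s)\,|G_s|\,|V_s^*-V_s(t)|$. Then
$$\langle V(t)-V^*,MV(t)\rangle=q(V(t))-q^*+\langle G,V^*-V(t)\rangle\le e(t).$$
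Choose a neighbourhood $\mathcal U$ of $V^*$ on which $(MV)_s/G_s\ge1/2$ for all $s\in I$. When $V(t)\in\mathcal U$, the entries in $I$ contribute at most $-e(t)/2$ to the left-hand side. Together with (4), this shows that
$$B(t)=\operatorname{avg}_s\big[(1+2\cdot\mathbf 1_I(s))\,b_s(t)\big]+3\tau\big(q^*-q(V(t))\big)$$
satisfies $\Delta B\le0$ whenever $V(t)\in\mathcal U$.

A small value of $B(t)$ forces $V(t)\in\mathcal U$, and $B(t)\to0$ along a subsequence. Hence $B(t)\to0$ and $V(t)\to V^*$.

Averaging over $t$ gives $F(t)/(\tau t)\to V^*$ and $Z(t)/(\tau t)\to G$. So $V_s^*=\operatorname{sign}G_s$ whenever $G_s\ne0$, which says that $\mathrm{def}(V^*)=0$.

### A.3 Proof of Theorem 4.3

Let $N=nd$. Let $E$ be the span of the eigenvectors of $M$ with positive eigenvalues, $p$ its dimension, and $\Pi$ the orthogonal projection onto it. If $p=0$ then all $\nu_t$ vanish, so assume $p>0$.

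**An invariant cone.** Let $D$ be diagonal with entries in $[0,1]$, and let $\xi'=(1-\gamma)\xi+\tau DM\xi$. Expanding $q(\xi')$ and using $\tau\|M\|/(1-\gamma)\le1$ gives
$$q(\xi')\ge(1-\gamma)^2\big(q(\xi)+\tau\langle M\xi,DM\xi\rangle\big).\tag{5}$$
The difference of two solutions of (2) evolves in this way, with $D$ given by secant slopes of $\sigma$. If the difference starts in $E\setminus\{0\}$, it keeps $q>0$, so its projection onto $E$ never vanishes. Thus $F(0)\mapsto\Pi F(T)$ is injective on every translate of $E$.

**Growth of volume.** Let $J_t$ be the derivative of $F(t)$ with respect to $F(0)$, restricted to $E$, and let $S_t=J_t^*MJ_t$. By (5), $S_t\succ0$ and
$$S_{t+1}\succeq(1-\gamma)^2\big(S_t+\tau J_t^*MD_tMJ_t\big).$$
With $Q_t=MJ_tS_t^{-1}J_t^*M\succeq0$, this gives
$$\det S_{t+1}\ge(1-\gamma)^{2p}\,\det S_t\,\det\big(\mathrm{Id}+\tau D_t^{1/2}Q_tD_t^{1/2}\big).$$

We claim that $Q_t\succeq M$. For any $\xi$, the vector $\xi^\circ=\xi-J_tS_t^{-1}J_t^*M\xi$ is $q$-orthogonal to the range of $J_t$. That range is a $q$-positive subspace of the maximal dimension $p$. Hence $0\ge q(\xi^\circ)=q(\xi)-\langle\xi,Q_t\xi\rangle$, which proves the claim. The last determinant above is therefore at least $1+\tau\nu_t$.

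Since $M\preceq\Pi M\Pi$, we have $\det S_T\le\det(\Pi J_T)^2\det S_0$. Combining these bounds,
$$|\det\Pi J_T|\ge(1-\gamma)^{pT}\prod_{t<T}(1+\tau\nu_t)^{1/2}.$$

**The available volume.** Measure lengths and volumes with $\|\cdot\|$. The input cube has diameter $2$. Its volume is at least $(2/(n\sqrt d))^N$, because $w_i\ge n^{-2}$. Its projection onto $E^\perp$ has volume at most $2^{N-p}$. Since $\|V(t)\|\le1$, each slice parallel to $E$ is mapped injectively into a set of diameter at most $2+2\tau T$.

Change of variables on each slice and Fubini's theorem give
$$\mathbb E\,|\det\Pi J_T|\le\big(n\sqrt d\,(1+\tau T)\big)^N .$$
Apply Markov's inequality and take logarithms. The theorem follows from $\log(1+\tau\nu_t)\ge\tau\nu_t/2$ and $-\log(1-\gamma)\le2\gamma$. ∎

### A.4 Stability

Let $c_\eta>0$ be the minimum of $\sigma'$ on $\{|\sigma|\le1-\eta\}$. If $\xi$ is supported where $|V_s(t)|\le1-\eta$, then
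$$q(\xi)\le\nu_t\|D_t^{-1/2}\xi\|^2\le(\nu_t/c_\eta)\|\xi\|^2.\tag{6}$$

**End of the proof of Theorem 4.2.** Take $\gamma=0$ and cover the input space by countably many cubes. By Theorem 4.3 and the Borel–Cantelli lemma, $\sum_{t<T}\nu_t=O(\log T)$ for almost every input. Hence $\liminf\nu_t=0$. Since $V(t)\to V_\infty$, inequality (6) gives $q(\xi)\le0$ for every $\xi$ supported where $|V_\infty|<1$. ∎

**Lemma A.1.** *Fix $\eta,\varepsilon>0$. In Theorem 4.3, suppose that the entries of $F(0)$ are bounded independently of the graph. There is $c>0$ such that, for $\gamma=c/n$ and $T\ge n^2/c^4$, with probability at least $1-T^{-n}$, all but $\varepsilon T$ of the states $V(t)$ with $t<T$ are $\eta$-stable.*

*Proof.* The quantity $Y(t)=MV(t)-\gamma Z(t)/\tau$ satisfies $Y(t+1)=(1-\gamma)Y(t)+M\Delta V$. By (4) and Young's convolution inequality, $\sum_t\|Y(t)\|^2\le C/\gamma^2$.

Since $|z|(1-|\sigma(z)|)\le\kappa$, we have $\mathrm{def}(V(t))\le2\|Y(t)\|+\gamma\kappa/\tau$. On the event of Theorem 4.3, therefore,
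$$\frac1T\sum_{t<T}\big(\mathrm{def}(V(t))+\nu_t\big)\le C\Big(\frac1{\gamma\sqrt T}+n\gamma+\frac{n\log(nT)}T\Big)=O(c).$$
For small $c$, Markov's inequality and (6) finish the proof. ∎

## B Proofs of Section 5

We prove the additive bound $\alpha\,\mathrm{sdp}(\mathsf G)-5\varepsilon$. This suffices after renaming $\varepsilon$, because $\mathrm{sdp}(\mathsf G)\ge K^{-2}\sum_{a,b}H_{ab}>0$ for all instances. All constants and error terms below are uniform over instances.

### B.1 A smooth objective and its rounding

For $k\ge K$, let $\mathcal B=\{x\in\mathbb R^{K\times k}:|x|\le2\}$, with the Frobenius norm. For $\Lambda'\ge\Lambda>0$, define concave $C^3$ functions of a $K\times K$ matrix $\mu$:
$$\Gamma(\mu)=\langle H,\mu\rangle-\Lambda\Big[\Big(\sum_{a,b}\mu_{ab}-1\Big)^2+\sum_{a,b}\min(\mu_{ab},0)^4\Big],$$
$$\Gamma_h(\mu)=\langle\mathrm{diag}\,h,\mu\rangle-\Lambda'\Big[(\operatorname{tr}\mu-1)^2+\sum_{a\ne b}\mu_{ab}^2\Big].$$
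Set $g(x,x')=\Gamma(xx'^\top)$, which is symmetric, and $u_h(x)=\Gamma_h(xx^\top)$. Define
$$\mathcal G(x)=\mathbb E_i\,u_{h_i}(x_i)+\mathbb E_{ij}\,g(x_i,x_j).$$
Then $\mathcal G\le\mathrm{val}$, with equality on feasible SDP solutions.

**Lemma B.1.** *If $\Lambda$ is large in terms of $K$ and $\varepsilon$, then $\mathrm{opt}(\mathsf G)\ge\alpha\,\mathcal G(x)-\varepsilon$ for every $k$, every instance and every $x\in\mathcal B^n$.*

*Proof.* Assume $\mathcal G(x)\ge0$. The bracketed penalties then have average $O(1/\Lambda)$. In this proof, $o(1)$ refers to $\Lambda\to\infty$. We repair $x$ in three steps.

First, replace each $x_i$ by a nearest matrix with orthogonal rows and norm one. The displacement tends to zero with the penalty. This is uniform in $k$, by compactness, because the rows can be rotated into $\mathbb R^K$. So the average displacement is $o(1)$. The sums $s_i=\sum_ax_{ia}$ are now unit vectors, and the edge penalty gives $\mathbb E_{ij}|s_i-s_j|=o(1)$.

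Second, adjoin a new unit vector $x_0$ orthogonal to everything. Apply to the rows of $x_i$ the reflection $\mathrm{Id}-(s_i-x_0)(s_i-x_0)^\top$, which sends $s_i$ to $x_0$. This changes $x_ix_j^\top$ by $O(|s_i-s_j|)$. All node constraints now hold exactly.

Third, for some $\delta=o(1)$, all but an $o(1)$ fraction of the edges satisfy $x_ix_j^\top\ge-\delta$ entrywise. Delete the other edges, and any isolated nodes, to get an instance $\mathsf G'$. Mix the Gram matrix, with weight $\delta K^2$, with that of the indicator variables of independent uniform labels. The result is feasible for $\mathsf G'$.

Scores and values are averages of bounded quantities over edges. Hence $\mathrm{sdp}(\mathsf G')\ge\mathcal G(x)-o(1)$ and $\mathrm{opt}(\mathsf G)\ge\mathrm{opt}(\mathsf G')-o(1)$. Finally, $\mathrm{opt}(\mathsf G')\ge\alpha\,\mathrm{sdp}(\mathsf G')$. ∎

Fix such a $\Lambda$. The bound on $|g|$ over $\mathcal B^2$ does not depend on $k$. Fix $\Lambda'\ge\max(\Lambda,\,2\sup|g|+3)$.

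**Lemma B.2.** *For every finite $\mathcal X\subset\mathcal B$ there are maps $\ell_1,\dots,\ell_R:\mathcal H\times\mathcal X\to\Delta_K$ such that, for every instance and every $x\in\mathcal X^n$, the labellings $y_i=\ell_r(h_i,x_i)$ have average score at least $\alpha\,\mathcal G(x)-2\varepsilon$.*

*Proof.* Call $(h_i,x_i)$ the type of node $i$. Both $\mathcal G(x)$ and the score of a map $\ell$ are linear functions of the symmetric law $\pi$ of the pair of types on a random edge. Denote them by $\mathcal G_\pi$ and $\mathrm{score}_\pi(\ell)$.

Given any such $\pi$, take $N$ nodes of each type. Join nodes of types $z,z'$ independently with probability $\pi(z,z')$, and discard isolated nodes. Hoeffding's inequality and a union bound over the $K^{O(N)}$ labellings show that, as $N\to\infty$, the optimum tends in probability to $\max_\ell\mathrm{score}_\pi(\ell)$. Likewise $\mathcal G$ tends to $\mathcal G_\pi$. By Lemma B.1,
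$$\max_\ell\ \mathrm{score}_\pi(\ell)\ge\alpha\,\mathcal G_\pi-\varepsilon\qquad\text{for every }\pi .$$

Restrict $\ell$ to a fine finite net and apply the minimax theorem. This gives one distribution over maps that works for all $\pi$. Approximating it by the uniform distribution on a list proves the lemma. ∎

**Lemma B.3.** *Let $\zeta^l_i\in\mathbb R^K$ be the $l$-th column of $x_i^*$, where $x^*$ is an optimal SDP solution, so that $\sum_l|\zeta_i^l|^2=1$. Put $z^{lc}_i=\zeta_i^le_c^\top$, where $e_1,\dots,e_k$ is the standard basis. Then for all $x\in\mathcal B^n$,*
$$\mathrm{sdp}(\mathsf G)\le\mathcal G(x)-\tfrac12\nabla\mathcal G(x)\cdot x+\frac1{2k}\sum_{l,c}\nabla^2\mathcal G(x)[z^{lc},z^{lc}]+\frac Ck,$$
*where $C$ depends only on $K,\Lambda,\Lambda'$.*

*Proof.* Write $\mathcal G(x)=\hat{\mathcal G}(X)$, where $X=(x_ix_j^\top)_{ij}$ and $\hat{\mathcal G}$ is concave. Then
$$\mathrm{sdp}(\mathsf G)=\hat{\mathcal G}(X^*)\le\hat{\mathcal G}(X)+D\hat{\mathcal G}(X)[X^*-X].$$
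Here $D\hat{\mathcal G}(X)[X]=\frac12\nabla\mathcal G(x)\cdot x$ and $X^*=\sum_l\zeta^l\zeta^{l\top}$. The chain rule gives
$$\nabla^2\mathcal G(x)[z^{lc},z^{lc}]=2D\hat{\mathcal G}(X)[\zeta^l\zeta^{l\top}]+D^2\hat{\mathcal G}(X)[\dot X,\dot X],$$
where $\dot X_{ij}=\zeta_i^l(x_je_c)^\top+(x_ie_c)\zeta_j^{l\top}$. We have $\sum_{l,c}|\dot X_{ij}|^2\le16$, and the second derivatives of $\Gamma$ and $\Gamma_h$ are bounded on $\{|\mu|\le4\}$. Sum over $l$ and average over $c$. ∎

Fix $k$ with $C/k\le\varepsilon$.

### B.2 The network

We choose the remaining parameters in this order: $\omega$, $m$ and $\delta$ small, $L$ large, and finally a fine cubic grid. Let $\mathcal X$ be the set of grid points in $\mathcal B$, and let $\varsigma$ be the volume of a cell.

**Grid channels.** There is one channel for each $x\in\mathcal X$, with
$$W_{xx'}=\frac{2\varsigma}m\,g(x,x'),\qquad\Omega_{xx'}=\omega\,\mathbf 1_{x=x'}+\frac{L\varsigma}m .$$
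Given a state $V$, define
$$p_{ix}=1+V_{ix}\in[0,2],\qquad \pi_i(x)=\frac\varsigma m\,p_{ix},\qquad\lambda_i=L(|\pi_i|-1),$$
$$\phi_i(x)=u_{h_i}(x)+2\sum_jP_{ij}\int g(x,x')\,d\pi_j(x'),$$
where $|\pi_i|$ is the total mass of the measure $\pi_i$. Let $\bar\pi_i=\pi_i/|\pi_i|$, chosen arbitrarily if the mass is zero. Let $\bar\phi_i$ be defined like $\phi_i$, with $\bar\pi_j$ in place of $\pi_j$.

**Latches.** There are $|\mathcal H|+1$ further channels, on which $W$ vanishes. One has the intended value $1$ at every node. The others are indexed by $h\in\mathcal H$, and have the intended value $1$ if $h_i=h$ and $-1$ otherwise.

Every function of $h_i$ is a linear function of these values. We can therefore choose the symmetric latch–grid entries of $\Omega$ to contribute $u_{h_i}(x)+L+\sum_{x'}(W-\Omega)_{xx'}$ to $(MV)_{ix}$. When the latches at $i$ have their intended values, this gives
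$$(MV)_{ix}=\phi_i(x)-\lambda_i-\omega p_{ix}.\tag{7}$$

The latch–latch block of $\Omega$ is $-\Lambda_0\,\mathrm{Id}$. Call $V$ *latched* if every latch has its intended sign and modulus at least $1/2$. For large $\Lambda_0$, at a latched state every latch entry of $MV$ has the intended sign and modulus at least $2$.

**Encoder and decoders.** The encoder writes twice the intended value on each latch, and zero on the grid channels. For large $\Lambda_0$, the state $V(0)$ is then latched for every input in $\mathcal C(\mathsf G)$. The decoder $\psi_r$ reads $h_i$ from the signs of the latches and outputs $\int\ell_r(h_i,x)\,d\bar\pi_i(x)$, with $\ell_r$ from Lemma B.2.

### B.3 Stable states solve the relaxation

**Proposition B.4.** *The parameters and $\eta>0$ can be chosen so that every latched $\eta$-stable state, on every instance, satisfies $\mathbf E\,\mathcal G(x)\ge\mathrm{sdp}(\mathsf G)-3\varepsilon$. Here $\mathbf E$ averages over independent samples $x_i\sim\bar\pi_i$.*

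*Proof.* We choose $\eta$ last, and $o(1)$ now refers to $\eta\to0$ with the network fixed. Constants in $O(\delta)$ may depend on the parameters chosen before $\delta$.

Call a node *settled* if all its defects are at most $\sqrt\eta$. Call it *good* if, in addition, at most an $\eta^{1/4}$ fraction of its neighbours are unsettled. By Markov's inequality, the nodes that are not good have total weight $o(1)$.

**Step 1: the profile at a node.** At a settled node the latches are within $o(1)$ of their intended values, so (7) holds up to $o(1)$. Let $[\,\cdot\,]$ denote truncation to $[0,2]$. For $p\in[0,2]$ and real $s$,
$$|s-p|-(p-1)(s-p)=\max_{p'\in[0,2]}(p'-p)(s-p)\ge([s]-p)^2 .$$
Small defects therefore imply
$$p_{ix}=\rho_i(x)+o(1),\qquad\rho_i:=\big[(\phi_i-\lambda_i)/\omega\big].\tag{8}$$

All masses $|\pi_j|$, and hence all $|\phi_i|$, are bounded by a constant that is independent of $L$ and of the fine grid. Take $L$ so large that $L\delta$ exceeds this constant by $2\omega$. If $|\pi_i|>1+\delta$, then $\rho_i\equiv0$. If $|\pi_i|<1-\delta$, then $\rho_i\equiv2$. Both contradict (8) when $m$ is small.

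So $\big||\pi_i|-1\big|\le\delta$ at settled nodes. At good nodes it follows that
$$\|\phi_i-\bar\phi_i\|_{C^3(\mathcal B)}=O(\delta)+o(1),\qquad\|\phi_i\|_{C^3(\mathcal B)}\le C_0,$$
where $C_0$ does not depend on $\omega$ or on any later parameter.

**Step 2: concentration.** Let $2m$ be the smallest volume of the intersection of $\mathcal B$ with a ball of radius $\omega/C_0$ centred in $\mathcal B$.

At a good node, $\lambda_i\ge\max_{\mathcal B}\phi_i-3\omega$. Otherwise $\rho_i=2$ on such an intersection around a maximizer, and (8) would give $|\pi_i|\ge3$. Hence $\rho_i$ is supported in
$$A_i=\{x\in\mathcal B:\phi_i(x)\ge\max\phi_i-3\omega\}.$$
If $|x|^2\ge3$, then
$$\phi_i(x)-\phi_i(0)\le4-3\Lambda'+6\sup|g|\le-5 .$$
So, for $\omega<1$, the set $A_i$ stays away from the boundary of $\mathcal B$.

**Step 3: first order.** For $x\in A_i$, compare $\phi_i(x)$ with $\phi_i((1-\sqrt\omega)x)$. Taylor's formula gives $x\cdot\nabla\phi_i(x)\ge-(3+2C_0)\sqrt\omega$. By (8), $\bar\pi_i$ puts mass $o(1)$ outside $A_i$. For small $\omega$, $\delta$ and $\eta$, we obtain
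$$\mathbf E\,[\nabla\mathcal G(x)\cdot x]=\mathbb E_i\int x\cdot\nabla\bar\phi_i\,d\bar\pi_i\ge-\varepsilon.\tag{9}$$

**Step 4: second order.** Take a Lipschitz function $\chi:\mathbb R\to[0,1]$ that is supported in $[\delta,2-\delta]$ and equals $1$ on $[2\delta,2-2\delta]$. At good nodes, smooth the profile by setting
$$\tilde\rho_i(x)=\int_{-\infty}^{(\phi_i(x)-\lambda_i)/\omega}\chi .$$
Then $|\tilde\rho_i-\rho_i|\le4\delta$. The function $\tilde\rho_i$ is supported in $A_i$, and its gradient is Lipschitz with a constant independent of the grid.

Take directions $z_i\in\mathbb R^{K\times k}$ that vanish off the good nodes. Put $\xi_{ix}=\partial_{z_i}\tilde\rho_i(x)$ on the grid channels of good nodes, and $\xi=0$ elsewhere. By (8), $\xi$ is supported where $|V_s|\le1-\delta/2$. Stability therefore gives $q(\xi)\le o(1)\,\mathbb E_i|z_i|^2$.

On the other hand, $(\varsigma d/m)\,q(\xi)$ is a Riemann sum for
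$$\frac2{m^2}\mathbb E_{ij}\iint g\;\partial_{z_i}\tilde\rho_i\;\partial_{z_j}\tilde\rho_j-\frac L{m^2}\mathbb E_i\Big(\int\partial_{z_i}\tilde\rho_i\Big)^2-\frac\omega m\mathbb E_i\int(\partial_{z_i}\tilde\rho_i)^2.\tag{10}$$
The integrands are uniformly Lipschitz, and the grid is chosen after $L$. So the error is at most $\delta\,\mathbb E_i|z_i|^2$.

The middle term of (10) vanishes. Since $\chi^2\le\chi$,
$$\omega\int(\partial_{z_i}\tilde\rho_i)^2\le\int\partial_{z_i}\tilde\rho_i\;\partial_{z_i}\phi_i=-\int\tilde\rho_i\;\partial^2_{z_i}\phi_i .$$
Integrate the first term of (10) by parts in both variables. It follows that (10) is at least
$$2\,\mathbb E_{ij}\iint\partial_{z_i}\partial'_{z_j}g\;\frac{\tilde\rho_i}m\,\frac{\tilde\rho_j}m+\mathbb E_i\int\partial_{z_i}^2\phi_i\;\frac{\tilde\rho_i}m ,$$
where $\partial'$ acts on the second argument of $g$.

Now replace $\tilde\rho_i\,dx/m$ by $\bar\pi_i$, and $\phi_i$ by $\bar\phi_i$. By Step 1, and because the second derivatives involved are Lipschitz, this costs $(O(\delta)+o(1))\,\mathbb E_i|z_i|^2$ on a fine grid. The resulting expression is exactly $\mathbf E\,\nabla^2\mathcal G(x)[z,z]$. For small $\delta$ and $\eta$, we conclude that
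$$\mathbf E\,\nabla^2\mathcal G(x)[z,z]\le\varepsilon\,\mathbb E_i|z_i|^2.\tag{11}$$

**Step 5: conclusion.** Take the expectation of Lemma B.3. The directions $z^{lc}$ do not depend on $x$. They satisfy $\frac1k\sum_{l,c}|z_i^{lc}||z_j^{lc}|\le1$, with equality for $i=j$. Setting them to zero off the good nodes therefore changes the Hessian term by $o(1)$. By (9) and (11),
$$\mathrm{sdp}(\mathsf G)\le\mathbf E\,\mathcal G(x)+\varepsilon/2+\varepsilon/2+\varepsilon+o(1).\qquad∎$$

### B.4 Proof of Theorems 5.1 and 5.2

Consider all symmetric weights in a small neighbourhood of those just constructed, and choose $\tau$ so that they satisfy the Assumption. We take the neighbourhood small enough that two things hold on every graph.

- The operator $M$ changes by at most $\eta/3$. An $(\eta/3)$-stable state for the new weights is then $\eta$-stable for the constructed ones.
- At latched states, the latch entries of $MV$ keep their signs and have modulus at least $1$.

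By the second property and the recursion for $Z(t)$, a latched state remains latched, provided $\gamma$ is small enough.

The score is affine in each $y_i$, and the graph has no loops. So the score of $\psi_r(V)$ is the expected score of the labelling $\ell_r(h_i,x_i)$. By Lemma B.2 and Proposition B.4, every latched $\eta$-stable state has average score at least $\alpha\,\mathrm{sdp}(\mathsf G)-5\varepsilon$.

Theorem 4.2 now gives Theorem 5.1, and Lemma A.1 gives Theorem 5.2. ∎

## C Proofs of Section 6

### C.1 Proof of Proposition 6.2

For a feasible solution put $\mu_i(a)=|x_{ia}|^2$ and $\mu_{ij}(a,b)=\langle x_{ia},x_{jb}\rangle$. On an edge, $\mu_{ij}$ is a probability distribution with marginals $\mu_i$ and $\mu_j$.

At a loss of $\varepsilon$ in value, we may assume that all these numbers are positive and rational. Indeed, a solution is determined by the Gram matrix of $x_0$ and the $x_{ia}$ with $a<K$. This matrix ranges over a rational affine space, subject to semidefiniteness and linear inequalities. Independent uniform labels satisfy all of these strictly, so strictly feasible rational points are dense.

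**The graph.** Choose a rational $\theta>0$ such that
$$r_{ij}(a,b)=\frac{\theta\,\mu_{ij}(a,b)}{\mu_i(a)\mu_j(b)}\le1$$
on all edges. Choose $N$ so that all $N\mu_i(a)$ and $Nr_{ij}(a,b)$ are integers.

Let $\Sigma_i=\{1,\dots,N\}\times\mathbb Z_N^{\mathsf E}$. Use the first coordinate to give a fraction $\mu_i(a)$ of the fibre the hidden label $a$. Above an edge $e=ij$, consider a node with label $a$ and $e$-coordinate $s$, and a node with label $b$ and $e$-coordinate $s'$. Join them when
$$(s+s')\bmod N<Nr_{ij}(a,b).$$

Every node of $\Sigma_i$ is then adjacent to a fraction $\sum_b\mu_j(b)r_{ij}(a,b)=\theta$ of $\Sigma_j$. This proves property 1. The hidden labels on a random edge above $ij$ have law $\mu_{ij}$, so their score is $\mathrm{val}(x)$. This proves property 2.

**The isometries.** Let $\beta_{ij}(f,f')$ be the edge average in property 3. Decompose $L^2(\Sigma_i)$ orthogonally into:

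- the space $\mathcal L_i$ of functions of the hidden label;
- for each edge $e$ at $i$, the space $\mathcal M_{ie}$ of functions of the label and the $e$-coordinate that have mean zero for each label;
- a remainder.

Adjacency above $e=ij$ depends only on labels and $e$-coordinates. Averaging it over either $e$-coordinate removes its dependence on the other. Hence $\beta_{ij}$ pairs only $\mathcal L_i$ with $\mathcal L_j$, and $\mathcal M_{ie}$ with $\mathcal M_{je}$.

On $\mathcal L_i$, let $T_i$ send the indicator of label $a$ to $x_{ia}$. This is an isometry and it reproduces $\beta_{ij}$.

By Cauchy–Schwarz, the form $\|f\|^2+\|f'\|^2+2\beta_{ij}(f,f')$ on $\mathcal M_{ie}\oplus\mathcal M_{je}$ is positive semidefinite. A Gram factorization of it gives isometries of the two spaces that reproduce $\beta_{ij}$. Place these in a new orthogonal summand for each edge, and embed each remainder in a summand of its own. This proves property 3. ∎

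### C.2 Proof of Theorem 6.1

Choose $\mathsf G$ with $\mathrm{opt}(\mathsf G)<(\alpha+\varepsilon)\,\mathrm{sdp}(\mathsf G)$. Apply Proposition 6.2 with an error small enough that $\mathrm{opt}(\mathsf G)\le(\alpha+\varepsilon)\,\mathrm{opt}(\tilde{\mathsf G})$. Neither graph depends on the network. Tildes denote objects on $\tilde{\mathsf G}$.

**Generic weights.** For a point $V$ of the cube, let $S$ be the set of entries equal to $\pm1$, and let $U$ be its complement. Call the weights *non-degenerate* if, at every $V$ on $\mathsf G$ with $\mathrm{def}(V)=0$, the block $M_{UU}$ is invertible and $(MV)_s\ne0$ for all $s\in S$.

Replace $\Omega$ by $\Omega-\rho\,\mathrm{Id}$, so that $M$ becomes $M+\rho$. Fix $S$ and the signs $V_S$. For all but finitely many $\rho$, the block $M_{UU}+\rho$ is invertible. Zero defect then determines $V_U$, and
$$\big((M+\rho)V\big)_S=\rho V_S+M_{SS}V_S-M_{SU}(M_{UU}+\rho)^{-1}M_{US}V_S .$$
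Each entry is a rational function of $\rho$ that is unbounded as $\rho\to\infty$, so it has finitely many zeros. There are finitely many choices of $S$ and $V_S$. By Fubini's theorem, almost every $\Omega$ is non-degenerate.

**Lifting a limit.** By Theorem 4.2, there are inputs on $\mathsf G$, arbitrarily close to the encoded one, whose limit $V$ is stable. By non-degeneracy, $q$ is negative definite on $U$, and $V_s(MV)_s>0$ on $S$.

Copy such an input along the fibres. By property 1, copying commutes with mean aggregation. The trajectory on $\tilde{\mathsf G}$ is thus the copy of the trajectory on $\mathsf G$, and it converges to the copy $\tilde V$ of $V$. The point $\tilde V$ has zero defect and satisfies the same strict sign condition.

Let $\xi\ne0$ be supported on the entries above $U$. Apply $T_i$ to each channel of $\xi$ on $\Sigma_i$, and let $\xi^{(l)}\in\mathbb R^{n\times d}$ collect the $l$-th coordinates of the results. Each $\xi^{(l)}$ is supported on $U$, and they do not all vanish. Property 3 gives
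$$\tilde q(\xi)=\sum_lq(\xi^{(l)})<0.\tag{12}$$

So $\tilde V$ is a strict local maximum of $\tilde q$ on the cube. It is also isolated among points of zero defect. Any nearby such point has the same saturated entries, by the strict sign condition, and its other entries solve the same invertible linear system.

**An open basin.** Take a closed ball $\mathcal U$ around $\tilde V$, relative to the cube, in which $\tilde V$ is the only maximizer and the only point of zero defect. The update $\Phi$ of Appendix A.2 is continuous and fixes $\tilde V$. So there is a smaller open ball $\mathcal U'$ with $\Phi(\mathcal U')\subset\mathcal U$.

By (4), a trajectory that enters the relatively open set
$$\Big\{V'\in\mathcal U':\ \tilde q(V')>\max_{\mathcal U\setminus\mathcal U'}\tilde q\Big\}$$
never leaves it. By Theorem 4.2 it then converges to $\tilde V$. The copied trajectory enters this set at some finite layer. By continuity, so do the trajectories of all nearby inputs.

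For these inputs, any decoder returns a labelling that is constant on fibres. By property 1, its score is that of a labelling of $\mathsf G$, and so is at most $\mathrm{opt}(\mathsf G)\le(\alpha+\varepsilon)\,\mathrm{opt}(\tilde{\mathsf G})$. ∎

### C.3 Other pairwise energies

Consider any $C^2$ energy of the form $\mathbb E_{ij}\,e(h_i,f_i,h_j,f_j)$. By property 1, a critical point on $\mathsf G$ copies to a critical point on $\tilde{\mathsf G}$. The Hessian there consists of node terms and edge terms whose coefficients depend only on the underlying node or edge of $\mathsf G$. Property 3 therefore decomposes it as in (12). Hence every local minimum on $\mathsf G$ with positive definite Hessian copies to a strict local minimum on $\tilde{\mathsf G}$, from which no node-wise decoder scores more than $\mathrm{opt}(\mathsf G)$.
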